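\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lt}{\mathcal{L}_{2t}}
\DeclareMathOperator{\He}{He}

\begin{document}
\title{A Cascade Proof of the Merco--Ferrante--Pisu Stability Conditions for Vehicle Platoons under DOS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns homogeneous vehicle platoons in which Denial-of-Service (DOS) attacks suppress a bounded number of consecutive packets. Merco, Ferrante, and Pisu showed that a strict Lyapunov function, or a pair of strict matrix inequalities, guarantees exponential input-to-state stability and an $\mathcal{L}_2$-gain bound for their hybrid model. We give a short, self-contained proof based on the fact that no feedback loop passes through the network. Input-to-state stability follows from three elementary estimates whenever the network-free error dynamics are asymptotically stable, and the gain bound follows from one integration. For such error dynamics, the proof also works with nonstrict inequalities. An example shows that these, unlike the strict ones, can certify unit gain.
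\end{abstract}

\section{Introduction}
\subsection{Background}
In Cooperative Adaptive Cruise Control (CACC), a vehicle combines on-board measurements with the control input of its predecessor, which it receives by radio \cite{ploeg}. Two properties are required. Spacing errors should decay (\emph{individual vehicle stability}), and disturbances should not grow from one vehicle to the next (\emph{string stability}). A DOS attack interrupts the radio link and leaves the controller with outdated data.

Merco et al.\ \cite{merco} tune a CACC against such attacks. Their method rests on one stability result, which is spread over Theorem~1, Theorem~2, and Lemma~1 of that paper. It states that two strict matrix inequalities imply exponential input-to-state stability (eISS) and a prescribed $\mathcal{L}_2$-gain between consecutive vehicles.

\subsection{Related Work}
The proof in \cite{merco} follows the hybrid Lyapunov method of Ferrante et al., to whom it refers for several steps. These steps are written out in \cite{ferrante}. One bounds a timer-dependent function from above and below, extracts a negativity margin that is uniform in the timer, and converts that margin into a decay rate. One then integrates over hybrid time twice, with an exponential weight for eISS and without it for the gain. We know of no other proof of the result.

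The ingredients used below are classical. That the communicated signal enters CACC only as a feedforward term is familiar from network-aware analyses \cite{naus,oncu}. Input-to-state stability of cascades goes back to Sontag \cite{sontag}, and the passage from a storage function to a gain bound goes back to Willems \cite{willems}. Semidefinite gain certificates for other platoon models are used by Dolk et al.\ \cite{dolk} and, with unit gain, by Aguilera et al.\ \cite{aguilera}. From \cite{merco,ferrante} we retain the storage function, the convexity in its timer weight, and the conversion from ordinary to hybrid time.

\subsection{Contributions}
The method of \cite{ferrante} was built for observers in which the sampled signal lies inside a feedback loop. The platoon model has no such loop, and we use this to dispense with the strict Lyapunov function. Specifically:
\begin{itemize}
\item We prove eISS directly, for every finite bound on consecutive dropouts, assuming only that a $3\times3$ matrix $A_e$ is Hurwitz.
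\item We deduce the result of \cite{merco}, in both its Lyapunov and its matrix form, without invoking any theorem on hybrid systems.
\item We show that nonstrict matrix inequalities suffice when $A_e$ is Hurwitz. This matters because string stability requires a gain of at most one, which the hypotheses of \cite{merco} exclude.
\end{itemize}
Sections II and III recall the model and the stability notions. Section IV contains the proofs. Section V gives an example, on which the proofs do not depend.

\subsection{Notation}
The symbol $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|x|_\A$ is the distance from $x$ to a set $\A$. We write $(x,y)$ for a stacked column vector, $\He(A)=A+A^\top$, and $\bullet$ for a block determined by symmetry. Inequalities between symmetric matrices refer to their quadratic forms. A matrix is Hurwitz if all its eigenvalues have negative real part.

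\section{Modeling}
\subsection{Platooning Dynamics}
All vehicles share a powertrain time constant $\tau_d>0$, a time gap $h>0$, and gains $k_p,k_d\in\R$. The spacing error $e_i$, speed $v_i$, acceleration $a_i$, and control input $u_i$ of vehicle $i$ obey
\begin{gather*}
\dot e_i=v_{i-1}-v_i-ha_i,\qquad \dot v_i=a_i,\qquad \tau_d\dot a_i=u_i-a_i,\\
h\dot u_i=\omega_i-u_i,\qquad \omega_i=k_pe_i+k_d\dot e_i+\hat u_{i-1},
\end{gather*}
where $\hat u_{i-1}$ is the most recently received sample of $u_{i-1}$.

\subsection{Communication Network and DOS Attacks}
A sample is sent every $T_s>0$ seconds. The attacker may suppress at most $\Delta\in\{0,1,\dots\}$ samples in a row. Hence a value is held for at most $T:=(\Delta+1)T_s$ seconds.

\section{Hybrid Model and Problem Formulation}
\subsection{Hybrid Modeling}
Fix $i$ and abbreviate
\[
\varepsilon=(e_i,\dot e_i,\ddot e_i),\quad u=u_{i-1},\quad \eta=\hat u_{i-1}-u_{i-1},\quad w=\omega_{i-1},\quad z=\omega_i .
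\]
Let $\sigma$ be the time since the last reception, and put $\tilde x=(\varepsilon,u)$ and $x=(\tilde x,\eta,\sigma)$. The hybrid system $\Hy$ studied in \cite{merco}, with input $w$ and output $z$, is
\begin{equation}\label{eq:H}
\begin{cases}
h\dot u=w-u,\quad \dot\eta=-\dot u,\quad \dot\varepsilon=A_e\varepsilon+b\eta,\quad \dot\sigma=1, & x\in C,\\
x^+=g(x):=(\tilde x,0,0), & x\in D,\\
z=C_\omega\tilde x+\eta .
\end{cases}
\end{equation}
Here $C=\R^5\times[0,T]$, $D=\R^5\times\{T_s,2T_s,\dots,T\}$, and
\[
A_e=\begin{bmatrix}0&1&0\\0&0&1\\-k_p/\tau_d&-k_d/\tau_d&-1/\tau_d\end{bmatrix},\qquad
b=\begin{bmatrix}0\\0\\-1/\tau_d\end{bmatrix},\qquad
C_\omega=\begin{bmatrix}k_p&k_d&0&1\end{bmatrix}.
\]
We write the first line of \eqref{eq:H} as $\dot x=f(x,w)$.

As in \cite{goebel}, a solution pair $(x,w)$ is parametrized by the elapsed time $t$ and the number of jumps $j$. It is maximal if it cannot be extended, and complete if its domain is unbounded. We omit $j$ under integrals and in $u$ and $\varepsilon$, which do not jump. Inputs are understood to be integrable over bounded time intervals, as all bounded and all square-integrable inputs are.

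\begin{remark}\label{rem:sol}
Consecutive jumps are at least $T_s$ apart, so every solution satisfies
\begin{equation}\label{eq:j}
j\le 1+t/T_s .
\end{equation}
Moreover, maximal solution pairs are complete. Indeed, the flow is affine, so a solution with bounded domain extends to the right endpoint of its last flow interval. From there it can flow if $\sigma<T$ and jump if $\sigma=T$.
\end{remark}

\subsection{Problem Formulation}
Let $\A=\{0\}\times[0,T]\subset\R^6$, so that $|x|_\A=|(\tilde x,\eta)|$ on $C$. Let $\|w\|_{\Lt}=(\int w^2\,dt)^{1/2}$, where the integral extends over the time span of the solution. Let $\|w\|_\infty$ be the essential supremum of $|w|$. (The norm in \cite{merco} also counts values at jumps. It is at least as large, so our estimates hold for it as well.) Throughout, $\theta\ge0$.

\begin{definition}[eISS]
$\Hy$ is eISS with respect to $\A$ if its maximal solution pairs are complete and there are $\kappa,\lambda>0$ and a continuous, strictly increasing $p$ with $p(0)=0$ such that
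\begin{equation}\label{eq:eiss}
|x(t,j)|_\A\le\max\bigl\{\kappa e^{-\lambda(t+j)}|x(0,0)|_\A,\;p(\|w\|_\infty)\bigr\}
\end{equation}
along every solution pair with $\|w\|_\infty<\infty$.
\end{definition}

\begin{definition}[$\Lt$-stability]
$\Hy$ is $\Lt$-stable with gain at most $\theta$ if there is $\alpha>0$ such that
\begin{equation}\label{eq:l2}
\|z\|_{\Lt}\le\alpha|x(0,0)|_\A+\theta\|w\|_{\Lt}
\end{equation}
for every solution pair with $\|w\|_{\Lt}<\infty$. The platoon is string stable if this holds with $\theta=1$.
\end{definition}

Our task is to derive both properties from the hypotheses of \cite{merco}.

\section{Stability Analysis}
\subsection{Individual Vehicle Stability}
In \eqref{eq:H}, each of the signals
\[
w\;\longrightarrow\;u\;\longrightarrow\;\eta\;\longrightarrow\;\varepsilon
\]
drives the next, and nothing is fed back. We can therefore bound them in turn.

\begin{proposition}\label{prop:iss}
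If $A_e$ is Hurwitz, then $\Hy$ is eISS with respect to $\A$, for every $T_s$ and $\Delta$.
\end{proposition}

\begin{proof}
Choose $c>0$ and $\mu\in(0,1/h]$ such that $|e^{A_et}|\le ce^{-2\mu t}$ for $t\ge0$. Given a solution pair with bounded input, set
\[
R(t)=e^{-\mu t}|x(0,0)|_\A+\|w\|_\infty ,
\]
and note that $R(s)\le e^{\mu(t-s)}R(t)$ for $s\le t$. Solving $h\dot u=w-u$ gives
\begin{equation}\label{eq:u}
|u(t)|\le e^{-t/h}|u(0)|+\|w\|_\infty\le R(t).
\end{equation}
The flow interval containing $(t,j)$ starts at a time $t_j\ge t-T$, and $\eta+u$ is constant on it. Since $\eta(t_j,j)=0$ unless $j=0$, in which case $t_j=0$, we get
\begin{equation}\label{eq:eta}
|\eta(t,j)|\le|\eta(t_j,j)|+|u(t_j)|+|u(t)|\le 3R(t_j)\le 3e^{\mu T}R(t).
\end{equation}
Finally, by variation of constants,
\begin{equation}\label{eq:eps}
|\varepsilon(t)|\le cR(t)+\frac{3ce^{\mu T}}{\tau_d}\int_0^te^{-2\mu(t-s)}R(s)\,ds
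\le c\Bigl(1+\frac{3e^{\mu T}}{\mu\tau_d}\Bigr)R(t).
\end{equation}
Adding these bounds gives $|x(t,j)|_\A\le KR(t)$, with $K$ independent of the solution. For $\lambda=\mu T_s/(1+T_s)$, inequality \eqref{eq:j} yields $\lambda(t+j)\le\lambda+\mu t$. Hence \eqref{eq:eiss} holds with $\kappa=2Ke^\lambda$ and $p(r)=2Kr$. Completeness was shown in Remark~\ref{rem:sol}.
\end{proof}

\subsection{Sufficient Conditions for Platooning Stability}
Only the gain remains, and a nonnegative storage function is enough to bound it.

\begin{proposition}\label{prop:l2}
Let $V$ be continuously differentiable near $C$, and let $\rho>0$. Suppose that $0\le V(x)\le\rho|x|_\A^2$ on $C$, that $V(g(x))\le V(x)$ on $D$, and that
\begin{equation}\label{eq:diss}
\langle\nabla V(x),f(x,w)\rangle+z^2-\theta^2w^2\le0\qquad\forall x\in C,\ w\in\R .
\end{equation}
Then $\Hy$ is $\Lt$-stable with gain at most $\theta$.
\end{proposition}

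\begin{proof}
The quantity $V(x(t,j))+\int_0^t(z^2-\theta^2w^2)\,ds$ increases neither during flows nor at jumps. Therefore $\int_0^tz^2\,ds\le\rho|x(0,0)|_\A^2+\theta^2\|w\|_{\Lt}^2$ for every $t$. This gives \eqref{eq:l2} with $\alpha=\sqrt\rho$.
\end{proof}

We now turn to the result of \cite{merco}, starting with its Lyapunov form.

\begin{assumption}\label{ass}
There are continuously differentiable functions $V_1:\R^4\to\R$ and $V_2:\R^2\to\R$ and constants $\alpha_1,\alpha_2,\beta_1,\beta_2,\lambda_t>0$ such that, with $V(x)=V_1(\tilde x)+V_2(\eta,\sigma)$:
\begin{enumerate}[({A}1)]
\item $\alpha_1|\tilde x|^2\le V_1(\tilde x)\le\alpha_2|\tilde x|^2$ on $C$;
\item $\beta_1\eta^2\le V_2(\eta,\sigma)\le\beta_2\eta^2$ on $C$;
\item $V_2(0,0)\le V_2(\eta,\sigma)$ on $D$;
\item $\langle\nabla V(x),f(x,w)\rangle\le-2\lambda_tV(x)-z^2+\theta^2w^2$ on $C\times\R$.
\end{enumerate}
\end{assumption}

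\begin{theorem}\label{th:lyap}
Under Assumption~\ref{ass}:
\begin{enumerate}[(i)]
\item $\Hy$ is eISS with respect to $\A$;
\item $\Hy$ is $\Lt$-stable with gain at most $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:l2} applies to $V$ and gives (ii). For (i), put $u=\eta=w=0$ in (A4). Then $\dot u=\dot\eta=0$, and $V_2(0,\cdot)$ vanishes on $[0,T]$ by (A2). Thus $\frac{d}{dt}V_1(\varepsilon,0)\le-2\lambda_tV_1(\varepsilon,0)$ along $\dot\varepsilon=A_e\varepsilon$. By (A1), $A_e$ is Hurwitz, and Proposition~\ref{prop:iss} applies.
\end{proof}

For the matrix form, define
\[
A_{xx}=\begin{bmatrix}A_e&0\\0&-1/h\end{bmatrix},\qquad A_{x\eta}=(b,0),\qquad A_{x\omega}=A_{\eta x}^\top=(0,0,0,1/h).
\]
During flows, $\dot{\tilde x}=A_{xx}\tilde x+A_{x\eta}\eta+A_{x\omega}w$ and $\dot\eta=A_{\eta x}\tilde x-w/h$. Case (a) of the next theorem is the criterion of \cite{merco}, and case (b) is an extension. The proof does not use Theorem~\ref{th:lyap}.

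\begin{theorem}\label{th:lmi}
Let $P_1\in\R^{4\times4}$ be symmetric, let $p_2,\delta>0$, and put $q(\sigma)=p_2e^{-\delta\sigma}$ and
\[
\M(\sigma)=\begin{bmatrix}
\He(P_1A_{xx})+C_\omega^\top C_\omega & P_1A_{x\eta}+C_\omega^\top+q(\sigma)A_{\eta x}^\top & P_1A_{x\omega}\\
\bullet & 1-\delta q(\sigma) & -q(\sigma)/h\\
\bullet&\bullet&-\theta^2
\end{bmatrix}.
\]
Conclusions (i) and (ii) of Theorem~\ref{th:lyap} hold in each of the following cases:
\begin{enumerate}[(a)]
\item $P_1>0$, $\M(0)<0$, and $\M(T)<0$;
\item $P_1\ge0$, $\M(0)\le0$, $\M(T)\le0$, and $A_e$ is Hurwitz.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), the upper left block gives $\He(P_1A_{xx})<0$. So $A_{xx}$, and with it $A_e$, is Hurwitz. It is therefore enough to treat case (b), where (i) is Proposition~\ref{prop:iss}.

For (ii), take $V(x)=\tilde x^\top P_1\tilde x+q(\sigma)\eta^2$. On $C$ we have $0\le V\le\rho|x|_\A^2$ with $\rho=\max\{|P_1|,p_2\}$, and a jump merely deletes the second term of $V$. With $\psi=(\tilde x,\eta,w)$,
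\begin{equation}\label{eq:id}
\langle\nabla V,f\rangle+z^2-\theta^2w^2
=2\tilde x^\top P_1\dot{\tilde x}+q(\sigma)(2\eta\dot\eta-\delta\eta^2)+z^2-\theta^2w^2
=\psi^\top\M(\sigma)\psi .
\end{equation}
For fixed $\psi$, this expression is affine in $q(\sigma)$, hence monotone in $\sigma$. It is nonpositive at $\sigma=0$ and $\sigma=T$, hence on $[0,T]$. Proposition~\ref{prop:l2} applies.
\end{proof}

\begin{remark}\label{rem:literal}
In \cite{merco}, case (a) is reached through two intermediate statements, Lemma~1 and Theorem~2. We did not need them, but both follow from \eqref{eq:id}.

The first says that $\M([0,T])$ is the segment joining $\M(0)$ and $\M(T)$. This holds because $\M$ is affine in $q$, and $q$ maps $[0,T]$ onto $[q(T),q(0)]$.

The second says that, in case (a), the two terms of $V$ satisfy Assumption~\ref{ass}. For (A1) and (A2), take the extreme eigenvalues of $P_1$ and the extreme values of $q$. Item (A3) reads $0\le q(\sigma)\eta^2$. For (A4), choose $\nu>0$ with $\M(0),\M(T)\le-\nu I$. Then \eqref{eq:id} is at most $-\nu|x|_\A^2\le-(\nu/\rho)V(x)$ on $C$.
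\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:lmi} needs no positive lower bound on $V$, no uniform negativity margin, no decay rate for $V$, and no comparison argument over hybrid time. Estimates \eqref{eq:u}--\eqref{eq:eps} replace all four.

Dropping the decay rate is also what allows $\theta=1$. At the steady state $\varepsilon=0$, $\eta=0$, $u=w=z=1$, item (A4) gives $\theta^2\ge1+2\lambda_t\alpha_1$. Hence Assumption~\ref{ass} forces $\theta>1$, and by Remark~\ref{rem:literal} so does case (a). Accordingly, \cite{merco} works with $\theta$ slightly above one.
\end{remark}

\section{Numerical Results}
We show by hand that the nonstrict conditions can be met with $\theta=1$. Take the design of \cite{merco}: $h=0.7$, $\tau_d=0.1$, $T_s=0.05$, $k_p=0.82$, and $k_d=2.6$. For these values, that paper reports $\Delta=5$ with $\theta>1$. The matrix $A_e$ is Hurwitz because $k_d>\tau_dk_p>0$.

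Put $m=\varepsilon_2+\tau_d\varepsilon_3$ and $y=z-u$, so that $\dot m=-y$. The transfer function from $\eta$ to $m$ is $-s(\tau_ds+1)/(\tau_ds^3+s^2+k_ds+k_p)$. Hence the squared gain from $\eta$ to $(\sqrt8\,m,y)$ at frequency $\sqrt r$ is
\[
\frac{8r+1.08r^2+0.01r^3}{0.6724+5.12r+0.48r^2+0.01r^3}.
\]
Comparing coefficients shows that this is below $2.25$ for all $r\ge0$, and it tends to $1$ as $r\to\infty$.

The bounded real lemma \cite{gahinet} states that a linear system with a Hurwitz state matrix and $\mathcal H_\infty$ norm below $\gamma$ admits a positive definite quadratic form $U$ in the state with $\dot U\le\gamma^2|\text{input}|^2-|\text{output}|^2$. Here it provides $U(\varepsilon)$ with
\[
\dot U\le2.25\eta^2-8m^2-y^2 .
\]
Along $\dot\varepsilon=A_e\varepsilon$, the function $U-2m^2$ tends to zero and has derivative at most $-4m^2-(2m-y)^2$. Thus $U\ge2m^2$. Since $1/h<2$, the form $V_1=hu^2+2um+U$ is positive definite in $\tilde x$.

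Let $V=V_1+q(\sigma)\eta^2$, with $q$ to be chosen, and let $v=\dot u$. Substituting $w=u+hv$ and $z=u+y$ gives
\begin{align*}
\dot V+z^2-w^2&=2vm-0.49v^2+\dot U+y^2+q'\eta^2-2q\eta v\\
&\le(q'+2.25)\eta^2-2q\eta v-0.36v^2\\
&\le\bigl(q'+2.25+q^2/0.36\bigr)\eta^2 ,
\end{align*}
where the first inequality uses $2vm-8m^2\le v^2/8$. Two choices of $q$ make the last bracket nonpositive.
\begin{itemize}
\item For $q(\sigma)=2.7e^{-25\sigma/3}$, the bracket is $(q-0.3)(q-2.7)/0.36$. It is nonpositive on $[0,0.25]$ because $25/12<\ln9$. By \eqref{eq:id}, case (b) of Theorem~\ref{th:lmi} holds with $\theta=1$ and $\Delta=4$.
\item For $q(\sigma)=0.9\tan(1.5-2.5\sigma)$, the bracket vanishes, and $q$ is bounded and nonnegative on $[0,0.6]$. Propositions~\ref{prop:iss} and~\ref{prop:l2} give eISS and string stability with $\Delta=11$.
\end{itemize}
The larger value of $\Delta$ is due to the Riccati weight, a known device from networked control \cite{carnevale} that is applied to platoons in \cite{dolk,aguilera}.

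\section{Conclusion}
We reproved the stability result of \cite{merco} by treating the platoon model as a cascade. When $A_e$ is Hurwitz, eISS holds for every finite dropout bound. The matrix inequalities are then needed only for the gain, and they may be nonstrict. The argument relies on the one-way flow of information, so it does not replace the Lyapunov method of \cite{ferrante} when a loop is closed through the network.

\end{document}
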